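\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Rstar}{R^*}
\newcommand{\Rconst}{R^*_{\mathrm{const}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof That Planning Against Learning\\ Is Hard in Rank-1 Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who knows an opponent's learning rule can choose actions for their effect on what the opponent does later. Against Replicator Dynamics, the best such plan is easy to find in zero-sum games. Overman recently proved that its value is NP-hard to approximate within a constant additive error as soon as $\rank(A+B)=1$. That proof approximates the Motzkin--Straus quadratic program by a ratio of hyperbolic functions.

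We give a one-page proof of the full theorem, including its versions for constant strategies and for bounded payoffs with a polynomial horizon. The learner's actions are the vertices of a graph, its edges, and the empty set. The learner's weights are then exactly the probabilities that these sets lie inside a random set of vertices, and the analysis comes down to deleting one endpoint of each edge. The only outside result used is the NP-hardness of \textsc{Independent Set}. The proof also applies to Multiplicative Weights Update in discrete time.
\end{abstract}

\section{Introduction}

A learning algorithm in a repeated game is predictable, and an opponent who knows the algorithm can steer it. This opponent, called the \emph{optimizer}, faces a planning problem: each action earns a payoff now and also changes how the \emph{learner} behaves afterward.

\citet{assos2024} studied this problem in bimatrix games $(A,B)$ where the learner runs Replicator Dynamics, the continuous-time form of Multiplicative Weights Update (MWU). They solved the case $A+B=0$ by convex optimization. The next case in the rank hierarchy is
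\[
    \rank(A+B)=1,
\]
where a Nash equilibrium can still be found in polynomial time \citep{adsul2021}. \citet{overman2026} proved that planning in these games is nevertheless NP-hard.

Overman's reduction keeps the learner close to uniform and places a graph quadratic in the second-order behavior of the softmax map. It therefore has to cancel the lower-order terms and bound the higher-order ones. We use the exponentials themselves as variables. In these variables the graph quadratic appears exactly, and there is no expansion to control.

\subsection{Our contributions}

We give a simpler proof of the following result.

\begin{theorem}[Informal; \citet{overman2026}]
In rank-one games, it is NP-hard to approximate the optimizer's best reward against Replicator Dynamics to additive error $1/10$. This holds both for arbitrary and for constant strategies, and both for the unit horizon and for payoffs in $[0,1]$ with a polynomial horizon.
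\end{theorem}

We reduce from \textsc{Independent Set}. The analysis consists of one exact formula, one use of linearity of expectation, and one integral of an exponential. It does without the log-partition decomposition, the hyperbolic gadget, the Taylor estimates, the homogeneity lemma, and the Motzkin--Straus theorem used in \citep{overman2026}.

Our bounds hold at every instant, so they can be summed as easily as integrated. Appendix~\ref{app:discrete} uses this to prove the same hardness against discrete-time MWU, whose complexity in rank-one games is the third open question of \citep{overman2026}.

\subsection{Related work}

\paragraph{Hardness of strategizing against learners.}
The optimizer--learner problem goes back to \citet{braverman2018} and \citet{deng2019}. In unrestricted discrete-time games with horizon $T$, \citet{assos2025} proved hardness against MWU with an additive gap of $\Omega(T)$. \citet{su2026} extended this to mixed play and to a broad class of mean-based learners. They reduce from a gap version of \textsc{Independent Set}, and their learner, like ours, has a neutral action, rewarding vertex actions, and edge actions that penalize the optimizer. In their games the rank of $A+B$ grows with the graph, and the optimizer follows a multi-phase schedule.

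\paragraph{Rank-one games.}
The hierarchy by $\rank(A+B)$ is due to \citet{kannan2010}. The closest work to ours is \citet{overman2026}, which contains the only earlier proof of the theorem that we know. We keep its outer frame: the optimizer has one action per vertex, and the rows of $A+B$ are identical and much larger than $B$. The time change and the FPTAS argument in Section~\ref{subsec:bounded} also come from that paper. What is new is the choice of the learner's actions and payoffs, and their analysis.

\paragraph{Continuous formulations of independent sets.}
The independence number of a graph is known to equal the maximum of $\sum_i w_i-\sum_{\{p,q\}\in E}w_pw_q$ over the unit cube; see \citet{abello2001}. This formulation takes the place of the simplex program of \citet{motzkin1965}. We need only its upper bound, which we prove by the standard deletion argument of the probabilistic method \citep[Chapter~3]{alon2016}.

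\section{Model and preliminaries}

Let $A,B\in\R^{n\times m}$ be the payoff matrices of the optimizer, who chooses rows, and the learner, who chooses columns. Write $\Delta_n$ for the set of probability vectors in $\R^n$. Over a horizon $T$, a \emph{strategy} of the optimizer is any measurable $x:[0,T]\to\Delta_n$. A learner running Replicator Dynamics with rate $\eta$ from the uniform state responds with the distribution $y(t)\in\Delta_m$ given by
\begin{equation}
    y_j(t)\propto\exp\Bigl(\eta\sum_{i=1}^n B_{ij}z_i(t)\Bigr),
    \qquad
    z(t)=\int_0^t x(s)\dd s.
    \label{eq:rd}
\end{equation}
Note that $z_i(t)\ge0$ and $\sum_i z_i(t)=t$. The optimizer earns
\[
    R(x)=\int_0^T x(t)^\top Ay(t)\dd t.
\]
Let $\Rstar$ be the supremum of $R(x)$ over all strategies, and $\Rconst\le\Rstar$ the supremum over constant ones. All inputs are rational and written in binary.

\begin{definition}[Rank-one game]
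The game $(A,B)$ has rank one if the matrix $A+B$ has rank one.
\end{definition}

\section{NP-hardness for rank-one games}
\label{sec:hardness}

Let $\alpha(G)$ be the largest size of an independent set in a graph $G$. \textsc{Independent Set} asks, given $G$ and an integer $k$, whether $\alpha(G)\ge k$. This is \textsc{Clique} in the complement graph, so it is NP-complete \citep{karp1972}.

\paragraph{Proof idea.}
The learner picks a vertex, an edge, or the empty set, and is paid unless the optimizer's vertex hits it. By playing a vertex, the optimizer therefore drives the learner away from every set containing that vertex. We reward the optimizer for the vertices that survive and penalize it for the edges that survive. It does well by leaving a large independent set untouched. The empty set always survives, and its payoff encodes the threshold $k$.

\subsection{Statement of the theorem}

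\begin{theorem}[{Constant-additive hardness; \citep[Theorem~5.1]{overman2026}}]
\label{thm:main}
Fix $\eta=T=1$. If a polynomial-time algorithm approximates $\Rstar$ to additive error $1/10$ on all rational rank-one games, then $\mathsf{P}=\mathsf{NP}$. The same is true of $\Rconst$. Both statements hold already for games with $m=O(n^2)$ and integer payoffs in $[0,m^7]$.
\end{theorem}

\subsection{The reduction}

Let $G=([n],E)$ be a simple graph with $M$ edges. We assume $M\ge1$ and $2\le k\le n$, since all other instances are trivial. The optimizer's actions are the vertices $i\in[n]$. The learner's actions are the following $m=1+n+M\ge4$ subsets $S\subseteq[n]$, each with a value $v_S$:
\[
\begin{array}{l|c}
    \text{learner action }S & v_S\\
    \hline
    \text{the empty set} & 1\\
    \text{a vertex }\{i\} & k+1\\
    \text{an edge }\{p,q\}\in E & k-1
\end{array}
\]
With $L=m^4$ and $\Lambda=m^6$, the payoffs are
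\begin{equation}
    B_{iS}=\begin{cases}0,&i\in S,\\ L,&i\notin S,\end{cases}
    \qquad\qquad
    A_{iS}=\Lambda v_S-B_{iS}.
    \label{eq:game}
\end{equation}
The matrix $A+B=\Lambda\one v^\top$ has rank one. Since $1\le v_S\le m$, all payoffs are integers in $[0,m^7]$. The game has $m=O(n^2)$ and can be written down in polynomial time.

\subsection{The learner's weights are monomials}

\begin{lemma}[Exact formula]
\label{lem:formula}
Fix a strategy and a time $t$, and put $w_i=\e^{-Lz_i(t)}\in(0,1]$. Then, for some $Z\in[1,m]$,
\begin{equation}
\boxed{
    v^\top y(t)
    =k+\frac1Z\Bigl(\sum_{i=1}^n w_i-\sum_{\{p,q\}\in E}w_pw_q-(k-1)\Bigr).}
    \label{eq:formula}
\end{equation}
\end{lemma}

\begin{proof}
The exponent of action $S$ in \eqref{eq:rd} is $Lt-L\sum_{i\in S}z_i(t)$. Cancelling the common factor $\e^{Lt}$ gives $y_S(t)=Z^{-1}\prod_{i\in S}w_i$, where $Z$ is the sum of these $m$ products. Each product is at most $1$ and the empty product equals $1$, so $1\le Z\le m$. Finally, $v^\top y=k+\sum_S(v_S-k)y_S$, and $v_S-k$ equals $1$ on vertices, $-1$ on edges, and $-(k-1)$ on the empty set.
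\end{proof}

\subsection{Exceeding the threshold requires an independent set}

\begin{lemma}[The two cases]
\label{lem:cases}
If $\alpha(G)<k$, every strategy satisfies $v^\top y(t)\le k$ for all $t$. If $\alpha(G)\ge k$, some constant strategy satisfies
\[
    v^\top y(t)\ge k+\frac1m-M\e^{-Lt/n}
    \qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Suppose $\alpha(G)<k$. Form a random set $U$ by including each vertex $i$ independently with probability $w_i$, and let $E(U)$ be the set of edges inside $U$. Deleting one endpoint of each such edge leaves an independent set, so $|U|-|E(U)|\le k-1$. Taking expectations,
\[
    \sum_{i=1}^n w_i-\sum_{\{p,q\}\in E}w_pw_q\le k-1,
\]
and \eqref{eq:formula} gives $v^\top y(t)\le k$.

Now suppose $I$ is an independent set of size $k$. Every edge has an endpoint outside $I$; in particular $I\ne[n]$. Play the uniform distribution on $[n]\setminus I$ at all times. Then $w_i=1$ for $i\in I$, and $w_i\le\e^{-Lt/n}$ for $i\notin I$. The vertex sum in \eqref{eq:formula} is thus at least $k$, and the edge sum is at most $M\e^{-Lt/n}$. Hence
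\[
    v^\top y(t)-k
    \ge\frac1Z-\frac{M\e^{-Lt/n}}Z
    \ge\frac1m-M\e^{-Lt/n}.
    \qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of $B$ lie in $[0,L]$, so \eqref{eq:game} gives, for all $x\in\Delta_n$ and $y\in\Delta_m$,
\begin{equation}
    \Lambda v^\top y-L\le x^\top Ay\le\Lambda v^\top y.
    \label{eq:sandwich}
\end{equation}
We combine this with Lemma~\ref{lem:cases} and integrate over $[0,1]$. If $\alpha(G)<k$, then $\Rconst\le\Rstar\le\Lambda k$. If $\alpha(G)\ge k$, then $\int_0^1\e^{-Lt/n}\dd t\le n/L$ and $Mn\le m^2$ give
\begin{equation}
    \Rstar\ge\Rconst
    \ge\Lambda\Bigl(k+\frac1m-\frac{Mn}L\Bigr)-L
    \ge\Lambda k+m^5-2m^4
    \ge\Lambda k+2.
    \label{eq:yes}
\end{equation}
An estimate of either value with error at most $1/10$ therefore exceeds $\Lambda k+1$ exactly when $\alpha(G)\ge k$.
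\end{proof}

\subsection{Rescaling to bounded payoffs}
\label{subsec:bounded}

The payoffs in \eqref{eq:game} are already nonnegative, so it is enough to change the unit of time.

\begin{corollary}[{Bounded payoffs; \citep[Corollary~5.7]{overman2026}}]
\label{cor:bounded}
Approximating $\Rstar$ or $\Rconst$ to additive error $1/10$ is NP-hard for rank-one games with $A,B\in[0,1]^{n\times m}$, $\eta=1$, and $T=m^7$. Neither value has a fully polynomial-time approximation scheme (FPTAS) on these games unless $\mathsf{P}=\mathsf{NP}$.
\end{corollary}

\begin{proof}
Play the game $(A/T,B/T)$ over the horizon $T=m^7$. It has rank one and payoffs in $[0,1]$. The map $x\mapsto\bar x$ with $\bar x(t)=x(t/T)$ is a bijection between the strategies of the two games, and also between their constant strategies. We have $\bar z(t)=Tz(t/T)$, so $\bar y(t)=y(t/T)$ by \eqref{eq:rd}, and $\bar x$ earns
\[
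    \int_0^T x(t/T)^\top\frac AT\,y(t/T)\dd t=R(x).
\]
Both values are therefore unchanged. They lie in $[0,T]$, so an FPTAS run with relative error $1/(10T)$ would achieve additive error $1/10$ in polynomial time.
\end{proof}

\section{Discussion and open questions}

The table lists the steps of the original proof and what takes their place here.
\begin{center}
\begin{tabular}{@{}p{0.52\linewidth}p{0.42\linewidth}@{}}
\toprule
Step in \citep{overman2026} & Replacement\\
\midrule
Log-partition decomposition and endpoint bound (Proposition~3.1, Lemma~5.4) & The bound $0\le B_{iS}\le L$\\[2pt]
Hyperbolic gadget and uniform Taylor estimate (Lemmas~5.2 and~5.3) & The exact weights $y_S\propto\prod_{i\in S}w_i$\\[2pt]
Homogeneity (Lemma~5.5) and the Motzkin--Straus theorem & Deleting one endpoint per edge, and integrating $\e^{-Lt/n}$\\[2pt]
Payoff shift and time change (Section~5.7) & Time change alone\\
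\bottomrule
\end{tabular}
\end{center}

\paragraph{What the original construction adds.}
Overman's instances have two features that are not part of the theorem and that ours lack. Their learner stays nearly uniform throughout the game, and their horizon after normalization is a smaller polynomial, $O(Mn^4)$.

\paragraph{Few learner actions.}
Both reductions need the number of learner actions to grow with the graph. Our proof therefore does not address the question, raised in \citep{overman2026}, of whether rank-one planning is fixed-parameter tractable in $m$.

\appendix
\section{Appendix}

\subsection{Hardness against discrete-time MWU}
\label{app:discrete}

This extension is not needed for the results above. In discrete time, the optimizer chooses mixed actions $x_0,\dots,x_{T-1}\in\Delta_n$ and earns $\sum_s x_s^\top Ay_s$. The learner plays $y_s\in\Delta_m$ with
\[
    y_{s,j}\propto\exp\Bigl(\eta\sum_{r<s}(B^\top x_r)_j\Bigr).
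\]

\begin{corollary}[Discrete time]
For rank-one games with payoffs in $[0,1]$ and $T$ polynomial in $m$, approximating the optimal reward against MWU to additive error $1/10$ is NP-hard. This holds both for $\eta=1$ and for $\eta=T^{-1/2}$, and also when the optimizer must repeat a single mixed action.
\end{corollary}

\begin{proof}
Take $A,B$ from \eqref{eq:game} and play $(A/m^7,B/m^7)$ with $(\eta,T)=(1,m^7)$ or $(m^{-7},m^{14})$. In both cases $\eta T=m^7$. View a sequence $(x_s)$ as the strategy on $[0,1]$ that equals $x_s$ on $[s/T,(s+1)/T)$, and let $y(\cdot)$ be the learner's response to it in the game of Section~\ref{sec:hardness}. Then $z(s/T)=T^{-1}\sum_{r<s}x_r$, so $y_s=y(s/T)$. The discrete reward multiplied by $\eta$ is therefore
\[
    Q=\frac1T\sum_{s=0}^{T-1}x_s^\top A\,y(s/T).
\]
If $\alpha(G)<k$, then Lemma~\ref{lem:cases} and \eqref{eq:sandwich} give $Q\le\Lambda k$ for every sequence. If $\alpha(G)\ge k$, use the constant strategy from Lemma~\ref{lem:cases}. Since $\e^{-Lt/n}$ is decreasing in $t$,
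\[
    \frac1T\sum_{s=0}^{T-1}\e^{-Ls/(nT)}\le\frac1T+\frac nL.
\]
The bound \eqref{eq:yes} thus loses at most $\Lambda M/T\le1$, and $Q\ge\Lambda k+1$. The optimal reward is at most $\Lambda k/\eta$ in the first case and at least $\Lambda k/\eta+1$ in the second.
\end{proof}

\end{document}
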